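# A Short Proof of the Fractional Guarantee for Constrained Robust Submodular Sensor Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the guarantee of Powers, Bilmes, Krout and Atlas for MatSat, an algorithm for maximizing the minimum of nonnegative monotone submodular functions under matroid constraints. Given an $\alpha$-approximate subroutine and a tolerance $\epsilon$, MatSat (with two small repairs to its pseudocode) finds a feasible set and a level $c$ such that, for every $\beta<\alpha$, a fraction at least $(\alpha-\beta)/(1-\beta)$ of the functions reach $\beta c$. The level is at least the max-min optimum less $\epsilon$. We read the algorithm's acceptance test as a budget on total shortfall, and the fraction follows in one step. We also prove directly that the greedy subroutine gives $\alpha=1/(k+1)$ for $k$ matroids, so no outside result is needed. The ingredients are classical. The contribution is a leaner argument, which also avoids an incorrect step in the original proof.**

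## I. Introduction

Sensor selection often has to serve several objectives at once. A sonar array, for example, should detect each of several targets without activating two buoys that interfere. Maximizing the worst of several submodular objectives is a natural model, but Krause et al. showed that it admits no nontrivial polynomial-time approximation unless P = NP [1]. Their Saturate algorithm therefore enlarges the cardinality budget, and later work on matroids returns a union of several feasible sets [2]. Neither relaxation is usable when interference is forbidden.

Powers et al. keep the constraint and settle for serving a fraction of the objectives [3]. Their algorithm, MatSat, comes with the bound $(\alpha-\beta)/(1-\beta)$ on that fraction. The closest earlier result is due to Wei et al. [4], whose GreedSat algorithm obtains the same trade-off for submodular partitioning: their pair $(1/2-\delta,\ \delta/(1/2+\delta))$ lies on this curve at $\alpha=1/2$. The fractional approach is developed further in [5].

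This paper gives a simpler proof of Theorem 1 of [3]. We count the objectives that fail instead of those that succeed. The test inside MatSat caps the total shortfall and each failure uses up a fixed part of the cap, so there are few failures. This is Markov's inequality, and it uses neither submodularity nor the constraint. The approximation guarantee enters only once, to show that the level reached is high.

Section II gives the definitions, and Section III states the optimization problem. Section IV contains the proof. In Section V we show that the counting step cannot be avoided and compare the argument with the original.

## II. Submodularity and Independence Constraints

Let $V$ be a finite ground set. We write $B+v$ for $B\cup\{v\}$ and $g(v|B)=g(B+v)-g(B)$ for the gain of $v\notin B$. A set function $g$ is monotone if its gains are nonnegative. It is submodular if $g(v|A)\ge g(v|B)$ whenever $A\subseteq B$ and $v\notin B$.

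The feasible sets form a family $\mathcal I$ that contains $\emptyset$ and is closed under taking subsets. Such a family is a matroid if, given two members of different sizes, some element of the larger can be added to the smaller to give a new member. A subroutine has *guarantee* $\alpha\in(0,1]$ if, for every nonnegative monotone submodular $g$, it returns $B\in\mathcal I$ with

$$g(B)\ge\alpha\max_{O\in\mathcal I}g(O). \tag{1}$$

The main theorem takes (1) as its hypothesis. To find $\alpha$ for the greedy subroutine we use a notion of Mestre [6]. The family $\mathcal I$ is *$k$-extendible* if, whenever $B\subseteq O\in\mathcal I$, $s\notin O$ and $B+s\in\mathcal I$, there is a set $Y$ with

$$Y\subseteq O\setminus B,\qquad |Y|\le k,\qquad (O\setminus Y)+s\in\mathcal I. \tag{2}$$

Both kinds of constraint in [3] have this property.

1) *Intersections of $k$ matroids.* In each matroid, enlarge $B+s$ by elements of $O$ until it has at least $|O|$ elements. The result omits at most one element of $O$, which lies outside $B$. Let $Y$ collect the omitted elements.

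2) *Independence graphs.* Here a set of sensors is feasible if no two of them interfere. Suppose that no sensor interferes with more than $k$ mutually compatible sensors. Let $Y$ be the members of $O$ that interfere with $s$. They are mutually compatible, and none lies in $B$.

The second case lets us work on the graph itself, without converting it to matroids as in [3], [7].

## III. Application to Ping Sequence Optimization

In the sonar application of [3], $V$ is a set of buoys, and buoy $b$ detects target $i$ with probability $P_{i,b}$. The coverage of target $i$ is

$$f_i(B)=1-\prod_{b\in B}(1-P_{i,b}).$$

Its gain $f_i(b|B)=P_{i,b}\prod_{a\in B}(1-P_{i,a})$ is nonnegative and does not increase with $B$, so $f_i$ is monotone submodular. With $M$ targets, the best worst-case coverage is

$$\mathrm{OPT}=\max_{B\in\mathcal I}\ \min_{1\le i\le M}f_i(B). \tag{3}$$

Let $B^*$ attain this maximum. From now on $f_1,\dots,f_M$ may be any nonnegative monotone submodular functions.

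## IV. Analysis of Matroid Constrained Saturate (MatSat)

Following [1], MatSat replaces (3) by a truncated average at a level $c\ge0$:

$$f^c(B)=\frac1M\sum_{i=1}^M\min\{f_i(B),c\}. \tag{4}$$

The gain of $b$ in the $i$th summand is the smaller of $f_i(b|B)$ and $\max\{c-f_i(B),0\}$. Both quantities are nonnegative and do not increase with $B$. Hence $f^c$ is monotone submodular, and (1) applies to it.

**Algorithm 1** Greedy $(g)$

1: $B\leftarrow\emptyset$
2: **while** some $b\notin B$ has $B+b\in\mathcal I$ and $g(b|B)>0$ **do**
3: &emsp; choose such a $b$ of largest gain and add it to $B$
4: **return** $B$

**Algorithm 2** MatSat $(f_1,\dots,f_M,\alpha,\epsilon)$

1: $c_{min}\leftarrow0,\quad c_{max}\leftarrow\min_i f_i(V),\quad B_{best}\leftarrow\emptyset$
2: **while** $c_{max}-c_{min}>\epsilon$ **do**
3: &emsp; $c\leftarrow(c_{max}+c_{min})/2$
4: &emsp; $B\leftarrow$ Greedy $(f^c)$, or the output of another subroutine on $f^c$
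5: &emsp; **if** $f^c(B)<\alpha c$ **then** reject: $c_{max}\leftarrow c$
6: &emsp; **else** accept: $c_{min}\leftarrow c,\quad B_{best}\leftarrow B$
7: **return** $B_{best}$

We have made two repairs to the listing in [3]. Line 3 is printed there with a minus sign, although the text describes a binary search. We also initialize $B_{best}$, in case nothing is accepted. The loop halves the interval in each round, so it terminates for every $\epsilon>0$, and $B_{best}$ is always feasible.

**Theorem 1.** *Let $f_1,\dots,f_M$ be nonnegative, monotone and submodular, let $\epsilon>0$, and let the subroutine in line 4 have guarantee $\alpha$. Let $\hat B$ be the output of MatSat and $\hat c$ the level stored with it, that is, the final $c_{min}$. For every $\beta<\alpha$, the fraction $\gamma$ of indices $i$ with $\min\{f_i(\hat B),\hat c\}\ge\beta\hat c$ satisfies*

$$\gamma\ge\frac{\alpha-\beta}{1-\beta}.$$

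*Moreover, $\hat c\ge\mathrm{OPT}-\epsilon$.*

***Proof*** Call $c-\min\{f_i(B),c\}\ge0$ the shortfall of $f_i$. A set is accepted exactly when its shortfalls total at most $(1-\alpha)Mc$. A function that misses $\beta c$ has shortfall above $(1-\beta)c$, so an accepted set has at most $\frac{1-\alpha}{1-\beta}M$ misses. The initial set, at level $0$, has none. Thus $\gamma\ge1-\frac{1-\alpha}{1-\beta}=\frac{\alpha-\beta}{1-\beta}$.

If $c\le\mathrm{OPT}$, then $f^c(B^*)=c$, so (1) forces acceptance. Therefore $c_{max}$, which starts at $\min_i f_i(V)\ge\mathrm{OPT}$, never falls below $\mathrm{OPT}$. On exit, $\hat c\ge c_{max}-\epsilon\ge\mathrm{OPT}-\epsilon$. ∎

This proves the theorem of [3] for every $\alpha$ and $\beta$ that it allows. In particular, for $0\le\beta<\alpha$ the stated fraction of the functions reach $\beta(\mathrm{OPT}-\epsilon)$.

The numerical values of $\alpha$ in [3] come from a theorem of Fisher et al. [8]. We prove what is needed, so that no work is left to a citation. The idea of keeping a feasible superset of the greedy solution is known. It comes from Mestre [6] for linear objectives, and related arguments for submodular objectives appear in [9], [10].

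**Proposition 2.** *If $\mathcal I$ is $k$-extendible, then Greedy has guarantee $\alpha=1/(k+1)$.*

***Proof*** Start from any $O_0\in\mathcal I$ and put $O=O_0$. As Greedy runs, we update $O$ so that $B\subseteq O\in\mathcal I$ and $g(O)+k\,g(B)$ never decreases.

Suppose Greedy adds $s$ to $B$, which raises $k\,g(B)$ by $k\,g(s|B)$. If $s\in O$, leave $O$ unchanged. Otherwise replace $O$ by $(O\setminus Y)+s$, with $Y$ as in (2). Each $y\in Y$ was available to Greedy, because $B+y\subseteq O$. By submodularity, deleting the members of $Y$ in turn costs at most $g(y|B)\le g(s|B)$ each, and by monotonicity inserting $s$ costs nothing. So $g(O)$ falls by at most $k\,g(s|B)$.

When Greedy stops, every element of $O\setminus B$ is available and hence has zero gain. Submodularity gives $g(O)=g(B)$, so $(k+1)\,g(B)\ge g(O_0)+k\,g(\emptyset)\ge g(O_0)$. ∎

This gives $\alpha=1/2$ for one matroid and $\alpha=1/5$ for four, the values used in [3].

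## V. Examples and Comparison

One family of instances shows how much any proof must contain. Fix $\alpha\in(0,1]$ and numbers $x_1,\dots,x_M\in[0,1]$ with mean at least $\alpha$. Repeating the list if necessary, assume $M>1/\alpha$. Let $V=\{v_0,\dots,v_M\}$, let $\mathcal I$ be the matroid of sets with at most one element, and define

$$f_i(B)=x_i\,\mathbf 1[v_0\in B]+(2-x_i)\,\mathbf 1[v_i\in B].$$

Greedy is exact for this matroid, so $\alpha$ is a valid guarantee. With $\epsilon=1$, MatSat starts from $[0,2]$ and tests only $c=1$. At this level $v_0$ has gain at least $\alpha$, and every other element has gain $1/M<\alpha$. So $\hat B=\{v_0\}$, $\hat c=1$ and $f_i(\hat B)=x_i$. We draw three conclusions.

1) *The counting step is unavoidable.* On these instances the fractional bound says that at least a fraction $(\alpha-\beta)/(1-\beta)$ of the $x_i$ reach $\beta$. This is Markov's inequality for the arbitrary list $1-x_i$. Every proof of the theorem therefore establishes that inequality, and our proof of the fraction uses nothing else.

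2) *The fraction is sharp, measured against $\hat c$.* For $0<\beta<\alpha<1$, take a rational $p$ with $\frac{\alpha-\beta}{1-\beta}<p<\alpha$. Set a fraction $p$ of the $x_i$ to $1$ and the rest to $\frac{\alpha-p}{1-p}<\beta$. The mean is $\alpha$ and $\gamma=p$, which can be arbitrarily close to the bound.

3) *The search need not bracket the optimum.* The proof in [3] asserts that the final interval contains $\mathrm{OPT}$. For $\alpha=1/2$ and $x=(1,1,0,0)$, the interval is $[1,2]$ while $\mathrm{OPT}=0$. Only the upper bound $c_{max}\ge\mathrm{OPT}$ holds in general, and it suffices.

Table I compares the two arguments.

| Step | Proof in [3] | This paper |
|---|---|---|
| Counting | Splits $f^c$ into two sums, substitutes extreme values, rearranges | Divides the shortfall budget by the cost of one miss |
| Guarantee (1) | Used for rejected levels and again for the returned set | Used once, only for the level |
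| Binary search | Two-sided claim, false in general | One-sided invariant |
| Submodularity of $f^c$ | Cited from [11] | Read off from the gains |
| Value of $\alpha$ for sensor fields | Matroid representation [7], then the theorem of [8] | Proposition 2, applied to the graph |

TABLE I: Steps of the original proof and of the present one.

The saving is in steps and prerequisites, and it is modest because the original proof is itself short. Our count is algebraically equivalent to the estimate in [3], and we claim no new inequality. The table concerns [3] only: we have not compared our argument line by line with the proofs in [4], [5].

## VI. Conclusion

The guarantee for MatSat rests on two independent facts. An accepted set has small total shortfall, so few objectives can be far below the level. A level at or below the optimum is never rejected, so the search ends no more than $\epsilon$ below the optimum. Together with one exchange argument for the greedy subroutine, these facts give a proof from the definitions for a single matroid, for intersections of matroids and for sensor independence graphs.
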